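# A Short Proof of the Shi–Qu Condition Number Theorem for Reweighted Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In compressed sensing (CS), a sensing matrix can be preconditioned after the data have been acquired. Shi and Qu do this with the iteration $A_{n+1}=(a_n\|A_n\|_2^2I-A_nA_n^T)A_n$. Their main theorem says that the condition numbers $\kappa_n$ of $A_n$ decrease to 1 if $a_n\ge 1+1/\kappa_n+1/\kappa_n^2$ and $a_n$ converges to a limit of at least 3. The decrease is strict as long as $\kappa_n>1$, a necessary proviso that the original statement leaves tacit. In this paper, we derive the theorem from one algebraic identity, with no differentiation, case distinction or subsequences. The proof keeps the lower bound on $a_n$, needs only boundedness of $\{a_n\}$ in place of convergence, and gives a geometric rate. Under the same lower bound, the identity also determines exactly which parameter sequences give convergence. Finally, an example shows that a separate statement of Shi and Qu, on average mutual coherence, fails as printed.

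**INDEX TERMS** Compressed sensing, condition number, Newton–Schulz iteration, sensing matrix.

## I. INTRODUCTION

The task in compressed sensing (CS) is to find a sparse vector $x\in\mathbb R^N$ from a small number of linear measurements [1],

$$Ax=y, \tag{1}$$

where $A\in\mathbb R^{m\times N}$ is the sensing matrix. Multiplying both sides of (1) by an invertible matrix preserves the solutions but can change the behavior of a recovery algorithm. This makes weighting useful when the hardware fixes $A$.

Wang and Qu [2] used the singular value decomposition (SVD) to construct a weight that makes the nonzero singular values equal. Shi, Qu and Wang [3] applied a sequence of weights to the normal equation. Shi and Qu [4] then gave an iteration whose weights have order $m$ and require only the largest singular value. Their main result [4, Theorem 1] is that, for suitable parameters $a_n$, the condition number decreases to 1.

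Up to scalar factors, a step of this iteration is a scaled Newton–Schulz step. The unscaled method goes back to Kovarik [5] and to Björck and Bowie [6], and Chen and Chow [7] studied its scaling. Grishina, Smirnov and Rakhuba [8] and Amsel et al. [9] analyzed the optimal odd cubic for singular values in an interval $[l,u]$, which is a multiple of $(l^2+lu+u^2)t-t^3$, and proved quadratic convergence of the resulting method. When $l$ and $u$ are the extreme nonzero singular values, this cubic corresponds to the smallest parameter allowed in [4]. Those convergence results concern specific polynomials, whereas [4] allows a range of parameters at every step.

The only proof of the full statement known to us is the one in [4, Appendix B]. It locates the maximum of a cubic by differentiation and proves monotonicity separately for $a_n>3$ and $a_n\le3$. It then treats the cases $\lim a_n>3$ and $\lim a_n=3$ separately, using two subsequences and an $\varepsilon$-argument for the latter.

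In this paper, we rescale each iterate so that its *smallest* nonzero singular value is 1. The lower bound on $a_n$ then says that a step moves every nonzero singular value toward 1 without passing it. This gives a contraction inequality for the condition number minus 1, and for bounded parameters both monotonicity and convergence follow at once. The reduction to a scalar cubic is classical, and the factorization we use appears for the two extreme singular values in [4, Eq. (25)]. Our contribution is to apply it to every singular value in this normalization, which makes the rest of the earlier argument unnecessary. No result of [2]–[9] is used in the proof.

Section II fixes the notation. Section III states the theorem and a corollary. Section IV gives an example that marks the limits of these results, and Section V concludes. The proofs are in the appendices.

## II. PRELIMINARIES

All matrices are real and all arithmetic is exact. We write $\|A\|_2$ for the largest singular value of $A$ and $\|A\|_F$ for its Frobenius norm. A matrix of rank $r\ge1$ has a compact SVD

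$$A=U\operatorname{diag}(t_1,\dots,t_r)V^T,\qquad U^TU=V^TV=I_r,$$

where $t_1,\dots,t_r>0$ are its nonzero singular values.

*Definition 1:* The condition number of a nonzero matrix $A$ is

$$\mathcal K(A):=\frac{\max_i t_i}{\min_i t_i}. \tag{2}$$

It is at least 1 and is unchanged when $A$ is multiplied by a positive scalar.

The next definition is needed only in Section IV.

*Definition 2 ([4, Definition 4]):* Suppose that $A$ has $N\ge2$ columns, all nonzero, and let $\bar A$ be obtained by scaling them to unit length. The average mutual coherence $\bar\mu(A)$ is the mean of the squared off-diagonal entries of $\bar A^T\bar A$. Equivalently,

$$\bar\mu(A)=\frac{\|\bar A\bar A^T\|_F^2-N}{N(N-1)}. \tag{3}$$

## III. THE REWEIGHTED METHOD AND THE DECREASE OF THE CONDITION NUMBER

In this section, we recall the method of [4] and state the results. Let $A\neq0$ have any size and rank. Starting from $A_0=A$ and $y_0=y$, choose parameters $a_n>1$ and set

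$$W_n=a_n\|A_n\|_2^2I_m-A_nA_n^T, \tag{4a}$$

$$A_{n+1}=W_nA_n,\qquad y_{n+1}=W_ny_n. \tag{4b}$$

Each $W_n$ is positive definite, so $A_n\ne0$ and the system $A_nx=y_n$ has the same solutions as (1). Write $\kappa_n=\mathcal K(A_n)$.

*Theorem 1:* Suppose that

$$a_n\ge1+\frac1{\kappa_n}+\frac1{\kappa_n^2},\qquad n=0,1,\dots. \tag{5}$$

Then

$$\kappa_{n+1}<\kappa_n\ \text{ if }\kappa_n>1,\qquad \kappa_{n+1}=1\ \text{ if }\kappa_n=1. \tag{6}$$

If also $a_n\le M$ for some constant $M$ and all $n$, then $\lim_{n\to\infty}\kappa_n=1$. More precisely, for $n\ge1$,

$$0\le\kappa_n-1\le\left(1-\frac{2}{M\kappa_0^2-1}\right)^{n}(\kappa_0-1). \tag{7}$$

Appendix A contains the proof.

A convergent sequence is bounded, so Theorem 1 covers every parameter sequence allowed in [4, Theorem 1]. The strict inequality is printed there without the proviso $\kappa_n>1$, although its proof assumes that the extreme nonzero singular values differ. The proviso cannot be removed, because no condition number is below 1. Section IV shows that the value 1 can be reached in a single step.

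The identity behind Theorem 1 also gives the following refinement, which is not needed for the theorem.

*Corollary 1:* Assume (5), with $\{a_n\}$ possibly unbounded. Then

$$\kappa_{n+1}-1\le\left(1-\frac1{\max\{a_n,3\}}\right)(\kappa_n-1). \tag{8}$$

Moreover, $\kappa_n\to1$ if and only if $\sum_n1/a_n=\infty$ or $\kappa_n=1$ for some $n$.

Appendix B contains the proof.

## IV. EXAMPLE

In this section, one matrix illustrates both the proviso in (6) and the difference between conditioning and coherence. Let

$$A=\begin{pmatrix}2&2&2&2&0&0&0&0\\ 6&-6&6&-6&0&0&0&0\\ \sqrt3&\sqrt3&-\sqrt3&-\sqrt3&1&1&1&1\end{pmatrix},$$

and take $a_0=13/9$ and $a_n=3$ for $n\ge1$.

### A. TERMINATION AFTER ONE STEP

We have $AA^T=\operatorname{diag}(16,144,16)$, so $\kappa_0=3$ and $W_0=\operatorname{diag}(192,64,192)$. Thus $A_1/192$ is $A$ with its second row divided by 3. Its rows are orthogonal and have equal length, so $\kappa_n=1$ for all $n\ge1$. Condition (5) holds with equality at every step and $a_n\to3$, yet $\kappa_2=\kappa_1$.

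### B. AVERAGE MUTUAL COHERENCE

A separate statement, [4, Theorem 2], asserts for one step that $\bar\mu(A_1)<\bar\mu(A)$ whenever there are positive numbers $d_0,d_1$ with

$$|\mathcal K(\bar A)-\kappa_0|\le d_0,\qquad|\mathcal K(\bar A_1)-\kappa_1|\le d_1,\qquad\kappa_0-\kappa_1>d_0+d_1. \tag{9}$$

It requires neither binary entries nor unit columns in $A$. For the matrix above,

$$\bar A\bar A^T=\tfrac8{43}\operatorname{diag}(2,18,23),\qquad\bar A_1\bar A_1^T=\tfrac8{11}\operatorname{diag}(2,2,7).$$

Hence $\mathcal K(\bar A)=\sqrt{23/2}\approx3.39$ and $\mathcal K(\bar A_1)=\sqrt{7/2}\approx1.87$, so (9) holds with $d_0=1/2$ and $d_1=1$. However, (3) gives

$$\bar\mu(A)=\frac{5007}{12943}<0.39<\frac{335}{847}=\bar\mu(A_1).$$

The assertion therefore fails as printed. Repeating all columns equally often gives counterexamples with $N/m$ as large as desired. The argument in [4, Appendix C] assumes that, among spectra with the same sum, a smaller ratio of extremes implies a smaller variance. The two spectra above show that this is not so. Theorem 1 does not depend on that argument.

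## V. CONCLUSION

We have proved the condition number theorem of Shi and Qu from a single identity. Under (5), the condition number decreases strictly while it exceeds 1, and it tends to 1 geometrically when the parameters are bounded. The proof also explains (5): it is exactly the condition that no normalized singular value passes below 1. These results concern the condition number in exact arithmetic, and they do not by themselves give a decrease in coherence.

## APPENDIX A
## PROOF OF THEOREM 1

*Proof:* Fix $n$ and write $a=a_n$, $\kappa=\kappa_n$. Multiplying $A_n$ by $c>0$ multiplies $A_{n+1}$ by $c^3$ and changes neither condition number. We may therefore assume that $A_n=U\operatorname{diag}(t_i)V^T$ with $\min_i t_i=1$ and $\max_i t_i=\kappa$. By (4),

$$\frac{A_{n+1}}{a\kappa^2-1}=U\operatorname{diag}\big(g(t_i)\big)V^T,\qquad g(t):=\frac{t(a\kappa^2-t^2)}{a\kappa^2-1}.$$

Since $t^3-1=(t-1)(t^2+t+1)$,

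$$g(t)-1=(t-1)\left(1-\frac{t^2+t}{a\kappa^2-1}\right). \tag{10}$$

For $1\le t\le\kappa$, condition (5) gives

$$2\le t^2+t\le\kappa^2+\kappa\le a\kappa^2-1,$$

so the last factor in (10) lies between $0$ and $1-2/(a\kappa^2-1)$. In particular, $\min_i g(t_i)=g(1)=1$. Thus $\kappa_{n+1}=\max_i g(t_i)$, and (10) yields

$$0\le\kappa_{n+1}-1\le\left(1-\frac2{a_n\kappa_n^2-1}\right)(\kappa_n-1). \tag{11}$$

The factor in (11) lies in $[0,1)$, which proves (6). If $a_n\le M$, then $\kappa_n\le\kappa_0$ shows that this factor is at most $1-2/(M\kappa_0^2-1)<1$ for every $n$. Iterating (11) gives (7), and hence $\kappa_n\to1$. ∎

## APPENDIX B
## PROOF OF COROLLARY 1

*Proof:* Keep the notation of Appendix A. For $1\le t\le\kappa$, put $s=t/\kappa\in(0,1]$ and $b=\max\{a,3\}$. Then $t-1\le s(\kappa-1)$ and $(t^2+t)/(a\kappa^2-1)\ge s^2/b$. Both factors in (10) are nonnegative, so

$$g(t)-1\le s\left(1-\frac{s^2}b\right)(\kappa-1)\le\left(1-\frac1b\right)(\kappa-1).$$

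The last step uses

$$1-\frac1b-s\left(1-\frac{s^2}{b}\right)=\frac{(1-s)(b-1-s-s^2)}{b}\ge0.$$

This proves (8). Since $\max\{a_n,3\}\le3a_n$, it follows that

$$\kappa_n-1\le(\kappa_0-1)\exp\Big(-\sum_{j<n}\frac1{3a_j}\Big),$$

so $\kappa_n\to1$ when $\sum_n1/a_n=\infty$. If some $\kappa_n$ equals 1, convergence follows from (6).

Conversely, suppose that $\sum_n1/a_n<\infty$ and that $\kappa_n>1$ for all $n$. Take $t=\kappa$ in (10) and use $\kappa^2+\kappa\le2\kappa^2$ and $a\kappa^2-1\ge(a-1)\kappa^2$. Because $\kappa_{n+1}\ge g(\kappa)$, we obtain

$$\kappa_{n+1}-1\ge\left(1-\frac2{a_n-1}\right)(\kappa_n-1).$$

As $a_n\to\infty$ and $\sum_n1/a_n<\infty$, there is an index $n_0$ with $\sum_{n\ge n_0}2/(a_n-1)\le1/2$. The inequality $\prod_j(1-\varepsilon_j)\ge1-\sum_j\varepsilon_j$ for $\varepsilon_j\in[0,1]$ then gives

$$\kappa_n-1\ge\tfrac12(\kappa_{n_0}-1)>0,\qquad n\ge n_0.$$

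Hence $\kappa_n$ does not tend to 1. ∎
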